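# The price of unknown correlations in linear bandits with probabilistic distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolla et al. showed that a linear bandit with noise in its parameter can optimize a weight-distorted reward with the same $\tilde O(d\sqrt n)$ regret as the expected reward, provided the noise distribution is known. We determine how far this extends when the noise remains Gaussian but its covariance is unknown. If the weight function satisfies $w(t)+w(1-t)\equiv1$, nothing is lost. For every other Hölder-continuous weight, including that of Tversky and Kahneman, the minimax regret over sets of at most $2^d$ arms is $\Theta(d^{3/2}\sqrt n)$, and best arm identification with gap $\Delta$ takes $\tilde\Theta(d^3/\Delta^2)$ samples. More generally, if there are $K$ arms with $d^4\le K\le 2^d$ and the covariance lies in a known space of dimension $p\ge d$, the minimax regret is $\Theta(\sqrt{pn\log K})$. The lower bounds hold even when all means and marginal variances are known. Up to a factor $\sqrt{\log d}$, the $d^{3/2}\sqrt n$ bound already holds for routing in an explicit road network with $d$ links. The same construction shows that the best known regret bound for bilinear bandits of unrestricted rank is optimal up to logarithms.

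## I. Introduction

Consider a traveller choosing between two routes, each made of two roads. All four roads have the same delay distribution. On the first route the two delays are independent, while on the second they rise and fall together. The expected delays are equal, but the second route is more likely to be very slow. A traveller who overweights rare events will therefore not be indifferent, and an application that recommends routes to her must learn how the roads are correlated.

Kolla et al. [1] model such preferences with a weight function $w:[0,1]\to[0,1]$, following cumulative prospect theory [2]. A random reward $Y$ has the *weight-distorted reward*
$$
\mu(Y)=\int_0^\infty w(\mathbb P(Y>z))\,dz-\int_0^\infty w(\mathbb P(-Y>z))\,dz. \tag{1}
$$
In their linear model, an arm $x\in\mathbb R^d$ yields $x^\top(\theta+N)$, where $\theta$ is unknown and $N$ is a standard Gaussian vector. Their algorithms W-OFUL and W-G have guarantees of the same order as their expected-value counterparts. Both need the distribution of $N$, and Remark 10 of [1] suggests that it could be estimated online instead.

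We keep the noise Gaussian and make only its covariance unknown. The cost of this change depends on one property of the weight. Call $w$ *self-dual* if $w(t)+w(1-t)=1$ for all $t$. The identity is self-dual. The weight $t^\gamma/(t^\gamma+(1-t)^\gamma)^{1/\gamma}$ of [2], with $\gamma<1$, is not, since its value at $1/2$ is $2^{1-\gamma-1/\gamma}<1/2$.

### A. Regret minimization with unknown correlations

Suppose there are at most $K$ arms and the covariance lies in a known linear space of dimension $p$. We give an algorithm with regret $O(\sqrt{(d+p)n\log K})$ over $n$ rounds. Independent coordinates with unknown variances have $p=d$, so the rate of [1] extends to them.

Our main result is a lower bound that matches this up to a constant for every weight that is not self-dual. For an unrestricted covariance and $K=2^d$, the rate is $d^{3/2}\sqrt n$. An expected-value learner, or a learner who knows the covariance, has regret $O(d\sqrt n)$ on the same arm sets. The extra factor $\sqrt d$ thus appears only when distortion and unknown correlations are both present.

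### B. Best arm identification with unknown correlations

W-G finds the best arm with $\tilde O(d^2/\Delta_{\min}^2)$ samples, where $\Delta_{\min}$ is the smallest gap. We show that unknown correlations raise this to order $d^3/\Delta_{\min}^2$. Table I collects the rates.

**Table I.** Worst-case rates over sets of at most $2^d$ arms, for fixed $w$, fixed confidence, large $d$ and $n\ge d^3$.

| Covariance | Weight | Regret | Sample complexity |
|---|---|---|---|
| Known [1] | any | $\tilde O(d\sqrt n)$ | $\tilde O(d^2/\Delta_{\min}^2)$ |
| Unknown, diagonal | any | $O(d\sqrt n)$ | $\tilde O(d^2/\Delta_{\min}^2)$ |
| Unknown | self-dual | $O(d\sqrt n)$ | $\tilde O(d^2/\Delta_{\min}^2)$ |
| Unknown | not self-dual | $\Theta(d^{3/2}\sqrt n)$ | $\tilde\Theta(d^3/\Delta_{\min}^2)$ |

### C. Related work

The closest work after [1] is that of Dey, Bhore and Ghosh [3], who also take up Remark 10. They learn the noise from a class of densities bounded above and below on a common interval, which excludes Gaussians. For a linear family with $k$ noise parameters they obtain regret $\tilde O((d+k)\sqrt n)$. The lower bounds for linear models discussed in [1] and [3] come from the expected-value problem, whose rate is $d\sqrt n$ [4].

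Ezer, Peled-Cohen and Mansour [5] study parameter noise under the expected reward. Saux and Maillard [6] treat risk measures that are assumed linear in the arm. Du et al. [7] study a mean-variance objective with unknown covariance on the simplex.

Our hard instances have a bilinear structure. Bilinear bandits were studied by Jun et al. [8], and Jang et al. [9] proved the regret bound $\tilde O(\sqrt{d_1d_2(d_1+d_2)n})$, leaving the optimal rate open. Proposition 1 gives a matching lower bound when the rank is unrestricted.

We borrow several tools. The algorithm is phased elimination with optimal design [10, Ch. 22], using robust estimators in the manner of [11]. The main lower bound uses soft covering [12]. The idea that its doubly exponential concentration permits a union bound over an adversary's choices comes from wiretap channels [13]. We combine it with Maurey's sampling argument [14] to handle all adaptive learners and all horizons at once. The routing bound uses the moment-matching priors of [15], [16].

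Section II presents the model. Section III gives the algorithm and the matching lower bounds, Section IV treats routing, and Section V concludes. Appendix A proves the upper bounds and Appendix B the lower bounds.

## II. Linear bandit model

The arms form a known set $\mathcal X\subset\mathbb R^d$. Unless stated otherwise, $|\mathcal X|\le K$ with $K\ge2$. In round $t$ the learner picks $x_t\in\mathcal X$ and observes only
$$
x_t^\top(\theta+N_t),\qquad N_t\sim\mathcal N(0,\Sigma)\ \text{ independently}.
$$
The learner knows $w$ and a linear space $\mathcal S$ of symmetric matrices that contains $\Sigma$ and has dimension at most $p$. Having no information about $\Sigma$ corresponds to $p=d(d+1)/2$.

Write $\tau_x=x^\top\theta$ and $\sigma_x^2=x^\top\Sigma x$, and let $\mu_x$ be the value (1) of arm $x$. We assume the following throughout.

**(A1)** $w(0)=0$, $w(1)=1$ and $|w(t)-w(t')|\le L|t-t'|^\alpha$ for some $\alpha\in(0,1]$. This forces $L\ge1$.

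**(A2)** $|\tau_x|\le1$ and $\sigma_x\le1$ for all $x\in\mathcal X$.

The regret is $R_n=\sum_{t\le n}(\max_x\mu_x-\mu_{x_t})$. In best arm identification the optimal arm is unique, and $\Delta_{\min}$ is the difference between the two largest values. The learner must stop and return the optimal arm with probability at least $1-\delta$.

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants.

**Lemma 1 (Weight-distorted reward of a Gaussian).** Let $q(t)=w(\Phi(t))+w(\Phi(-t))-1$ and $h(t)=\int_0^tq$. The value of $\mathcal N(\tau,\sigma^2)$ is
$$
V(\tau,\sigma)=\tau+\sigma h(\tau/\sigma),\qquad V(\tau,0)=\tau .
$$

(a) With $\Lambda=4L/\sqrt\alpha$, we have $|V(\tau,\sigma)-V(\tau',\sigma')|\le\Lambda(|\tau-\tau'|+|\sigma-\sigma'|)$.

(b) If $w$ is self-dual, then $V(\tau,\sigma)=\tau$.

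(c) Otherwise, there are $b\in\mathbb R$, $\kappa>0$ and $s,\varepsilon_0\in(0,1/2]$, with $|sb|\le1$, such that $\xi\mapsto V(sb,s\sqrt{1+\xi})$ has derivative at least $\kappa$ on $[-\varepsilon_0,\varepsilon_0]$.

*Proof.* See Appendix A.1.

## III. Linear bandit algorithm and lower bounds

### A. Estimating the weight-distorted reward

By Lemma 1, it suffices to estimate $\tau_x$ and $\sigma_x$. We use the following standard subroutine.

**Lemma 2.** Let at most $K$ vectors $\phi_x$ span a space of dimension at most $k$. Suppose a query to $x$ returns a fresh variable $Y$ with $\mathbb EY=\langle\phi_x,\zeta\rangle$ and $\mathbb EY^2\le3$, where $\zeta$ is unknown. For $\eta,\delta\in(0,1)$, there is a procedure that makes at most $\lceil12k/\eta^2\rceil\lceil8\log(K/\delta)\rceil$ queries and, with probability at least $1-\delta$, estimates every $\langle\phi_x,\zeta\rangle$ within $\eta$.

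*Proof.* See Appendix A.2.

The variance $\sigma_x^2$ is linear in $\Sigma$, but an error $\eta$ in it can become an error $\sqrt\eta$ in $\sigma_x$. The Weighted Phased Elimination (W-PE) algorithm avoids this loss by rescaling each arm with its previous estimate. Below, $\Pi$ is the orthogonal projection onto $\mathcal S$ in the trace inner product.

**Algorithm 1 (W-PE).** The input is a sequence $\delta_l\in(0,1]$. Let $\eta_l=2^{-l}$. Start with all arms active and $\hat\sigma_x=0$. In phase $l=1,2,\dots$, do the following on the active arms.

1. Apply Lemma 2 with $\phi_x=x$, accuracy $\eta_l$ and failure probability $\delta_l/2$. A query is one play. Call the estimates $\hat\tau_x$.
2. Set $\bar\sigma_x=\hat\sigma_x+\eta_{l-1}$. Apply Lemma 2 with $\phi_x=\Pi(xx^\top)/\bar\sigma_x^2$, accuracy $\eta_l/25$ and failure probability $\delta_l/2$. A query plays $x$ twice and returns the squared difference of the rewards divided by $2\bar\sigma_x^2$. Call the estimates $\hat v_x$.
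3. Set $\hat\sigma_x=\bar\sigma_x\sqrt{\max(\hat v_x,0)}$ and $\hat\mu_x=V(\hat\tau_x,\hat\sigma_x)$.
4. Discard every arm with $\hat\mu_x<\max_{x'}\hat\mu_{x'}-4\Lambda\eta_l$.

### B. Regret minimization with unknown correlations

**Theorem 1 (Regret upper bound).** Let $\rho=\sqrt{(d+p)\log K/n}$ and $\delta_l=\min\{1,\rho^2/\eta_l^2\}$. Then W-PE satisfies
$$
\mathbb ER_n\le C\Lambda\sqrt{(d+p)\,n\log K}.
$$
For any compact $\mathcal X$, running it on a suitable finite subset gives $\mathbb ER_n\le C\Lambda\sqrt{(d+p)\,dn\log(3n)}$. If $w$ is self-dual or $\Sigma$ is known, the variance estimation can be omitted and both bounds hold with $p=0$.

*Proof.* See Appendix A.3.

The next theorem is our main result. It is stated so as to cover both regret and identification.

**Theorem 2 (Lower bound).** Let $w$ not be self-dual. There are an absolute constant $d_0$ and a constant $c>0$, depending only on $w$, such that the following holds. For all integers
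$$
d\ge d_0,\qquad d\le p\le d^2,\qquad d^4\le K\le2^d,
$$
there are a set $\mathcal X$ of at most $K$ unit vectors, a space $\mathcal S$ of dimension at most $p$, and a vector $\theta$ with the property below.

Take any $n\ge pd$ and any algorithm that knows $\theta$, plays $n$ rounds and then recommends an arm. There is a covariance $\Sigma\in\mathcal S$ satisfying (A2) for which:

(a) the optimal arm is unique and $\Delta_{\min}\ge c\sqrt{p\log K/n}$;

(b) with probability at least $2/3$, the optimal arm is played at most $n/2$ times and is not recommended.

In particular,
$$
\mathbb ER_n\ge\frac c3\sqrt{pn\log K}.
$$
Moreover, $\Sigma=s^2(I+\Gamma)$, where $s$ is the constant of Lemma 1, $\Gamma$ has zero diagonal, and $\|\Gamma\|\le1/2$.

*Proof sketch.* Take $p\asymp d^2$ and $\log K\asymp d$. The arms form $G\asymp d$ groups. The correlations between one coordinate and $m\asymp d$ others encode a hidden vector $u_g\in\{\pm1\}^m$ for each group $g$. Arm $(g,a)$, with $a\in\{\pm1\}^m$, has variance proportional to $1+\varepsilon\langle a,u_g\rangle/m$. Learning one $u_g$ takes about $m^2/\varepsilon^2$ plays.

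The difficulty is to make the learner pay this in almost every group. If all groups are equally good, it learns just one. If the inferior groups have $u_g=0$, it screens them by estimating a norm, which is much cheaper than learning a vector.

We therefore restrict $a$ to a random code $\mathcal C$ of exponential size. In one group $u_g$ is a codeword. In the others it is uniform on the cube, and so is far from every codeword. We show that no adaptive strategy can tell these cases apart with fewer than order $m^2/\varepsilon^2$ plays, even if it knows $\mathcal C$. Taking $\varepsilon\asymp m\sqrt{G/n}$ gives regret of order $n\varepsilon\asymp d^{3/2}\sqrt n$. The full proof is in Appendices B.1–B.3.

**Remark 1.** Up to the scale $s$, the hard instances have the same marginal noise distributions as the model of [1]. They differ from it only through correlations, and these tend to zero as $n$ grows. A single arm set works for all horizons and all weights that are not self-dual.

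The construction also applies when the hidden vectors shift the mean. In a bilinear bandit, the learner picks $x\in\mathcal X\subset\mathbb R^{d_1}$ and $z\in\mathcal Z\subset\mathbb R^{d_2}$. It receives $x^\top\Theta z$ plus standard Gaussian noise, and regret is measured in expected reward.

**Proposition 1.** Let $d_1$ be sufficiently large and $20\le d_2\le d_1$. There are finite sets $\mathcal X,\mathcal Z$ of unit vectors such that, for every $n\ge(d_1d_2)^2$, every algorithm has expected regret $\Omega(d_1\sqrt{d_2n})$ for some $\Theta$ with $\|\Theta\|_F\le1$.

*Proof.* See Appendix B.4.

### C. Best arm identification with unknown correlations

**Theorem 3 (Sample complexity bound).** Run W-PE with $\delta_l=\delta/(2l^2)$ until one arm remains. With probability at least $1-\delta$, it returns the optimal arm after at most
$$
\frac{C\Lambda^2(d+p)}{\Delta_{\min}^2}\,\log\frac{K\log(16\Lambda/\Delta_{\min})}{\delta}
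$$
plays. As in Theorem 1, one may take $p=0$ if $w$ is self-dual or $\Sigma$ is known.

*Proof.* See Appendix A.3.

**Corollary 1 (Lower bound on sample complexity).** In the setting of Theorem 2, let $\delta\le1/3$ and $0<\Delta\le c\sqrt{\log K/d}$. Every algorithm with confidence $1-\delta$ makes at least $c^2p\log K/(3\Delta^2)$ plays in expectation on some instance with $\Delta_{\min}\ge\Delta$.

*Proof.* Let $n=\lfloor c^2p\log K/\Delta^2\rfloor$, so that $n\ge pd$. Truncate or pad the algorithm to $n$ rounds, keeping its answer if it has stopped, and apply Theorem 2. The resulting instance has $\Delta_{\min}\ge\Delta$. On it, the algorithm stops correctly within $n$ rounds with probability at most $1/3$. It is correct with probability at least $2/3$, so it makes at least $n+1$ plays with probability at least $1/3$. ∎

## IV. Vehicular traffic routing application

The arm set in Theorem 2 comes from a random code. In the routing application of [1], the arms are instead the incidence vectors of all routes between two nodes. The reward is the time saved relative to a baseline. Almost the same lower bound holds there.

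Consider the following network with $d=3m$ links. The source is joined to a first junction by $m$ parallel *ramps*. From there, $m$ consecutive stages lead to the destination, and each stage has two parallel links.

**Theorem 4 (Regret lower bound for routing).** Let $w$ not be self-dual, let $m$ be sufficiently large, and let $n\ge d^4\log d$. For every algorithm, there are jointly Gaussian link rewards on this network, satisfying (A2), such that
$$
\mathbb ER_n\ge c'\,d^{3/2}\sqrt{n/\log d},
$$
where $c'>0$ depends only on $w$. All links have the same known mean and the same known variance.

*Proof.* See Appendix B.5.

A network with $d$ links has at most $2^d$ routes. Theorem 1 therefore gives regret $O(d^{3/2}\sqrt n)$ on every network, and $O(d\sqrt n)$ if the links are known to be independent.

## V. Conclusions

For Gaussian parameter noise, the linear bandit guarantees of [1] extend to unknown variances. They extend to unknown correlations exactly when the weight is self-dual. For every other weight, the worst-case regret grows by a factor $\sqrt d$ and the sample complexity by a factor $d$. We have not optimized the constants, and $d_0$ is large. For road networks, a factor $\sqrt{\log d}$ remains between our bounds.

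## Appendix A. Proofs of the upper bounds

### A.1. Proof of Lemma 1

For a standard normal $Z$ and $t\in\mathbb R$, changing variables in (1) gives
$$
\mu(t+Z)=\int_{-\infty}^{t}w(\Phi(z))\,dz-\int_{-\infty}^{-t}w(\Phi(z))\,dz=t+h(t).
$$
Both integrals are finite by (A1). The formula for $V$ follows because $\mu(\sigma Y)=\sigma\mu(Y)$ for $\sigma>0$. If $w$ is self-dual then $q=0$, which gives (b).

For $\sigma>0$ and $t=\tau/\sigma$,
$$
\partial_\tau V=1+q(t)\in[0,2],\qquad \partial_\sigma V=h(t)-tq(t).
$$
By (A1), $|q(t)|\le2L\Phi(-|t|)^\alpha\le2Le^{-\alpha t^2/2}$. Hence $|h|\le L\sqrt{2\pi/\alpha}$ and $|tq(t)|\le2L/\sqrt{e\alpha}$. Both partial derivatives are thus bounded by $\Lambda$. Since $h$ is bounded, $V$ is continuous at $\sigma=0$. This proves (a).

Suppose that $h(t)-tq(t)$ vanishes identically. Then $h(t)/t$ is constant on $(0,\infty)$, and the constant is zero because $h$ is bounded. As $q$ is even and continuous, $q=0$ and $w$ is self-dual.

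So if $w$ is not self-dual, the odd function $h(t)-tq(t)$ is positive at some $b$. Put $s=1/\max\{2,|b|\}$. The derivative in (c) is continuous and equals $s(h(b)-bq(b))/2>0$ at $\xi=0$. This proves (c). ∎

### A.2. Proof of Lemma 2

Work in the span of the $\phi_x$. If the span is trivial, there is nothing to estimate. Otherwise, the Kiefer–Wolfowitz theorem [10, Thm. 21.1] gives a distribution $\pi$ such that $A=\sum_x\pi(x)\phi_x\phi_x^\top$ is invertible and $\phi_x^\top A^{-1}\phi_x\le k$ for all $x$.

Draw $X\sim\pi$, query it, and form $\phi_x^\top A^{-1}\phi_XY$. This has mean $\langle\phi_x,\zeta\rangle$ and second moment at most $3k$. By Chebyshev's inequality, an average of $\lceil12k/\eta^2\rceil$ copies errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(K/\delta)\rceil$ such averages does so with probability at most $\delta/K$. The same queries serve all $x$, and a union bound completes the proof. ∎

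### A.3. Proofs of Theorems 1 and 3

Call phase $l$ *successful* if $|\hat\tau_x-\tau_x|\le\eta_l$ and $|\hat\sigma_x-\sigma_x|\le\eta_l$ for all active arms. The initial values satisfy $|\hat\sigma_x-\sigma_x|\le\eta_0$.

Suppose all phases before $l$ were successful. Then $\sigma_x\le\bar\sigma_x\le\sigma_x+4\eta_l$. The queries in step 1 have second moment at most $2$. Those in step 2 have mean $\sigma_x^2/\bar\sigma_x^2=\langle\phi_x,\Sigma\rangle$ and second moment $3\sigma_x^4/\bar\sigma_x^4\le3$. So both calls to Lemma 2 are accurate with probability at least $1-\delta_l$. In that case, since $\sigma_x,\eta_l\le1$,
$$
|\hat\sigma_x^2-\sigma_x^2|\le\frac{\eta_l\bar\sigma_x^2}{25}\le\eta_l\max\{\sigma_x,\eta_l\}.
$$
If $|\hat\sigma_x-\sigma_x|>\eta_l$, then $\hat\sigma_x+\sigma_x\ge\max\{\sigma_x,\eta_l\}$, contradicting this bound. Hence phase $l$ is successful.

After $l$ successful phases, Lemma 1(a) gives $|\hat\mu_x-\mu_x|\le2\Lambda\eta_l$. An optimal arm therefore survives, and all survivors have gap at most $8\Lambda\eta_l$. This also holds for $l=0$, since every gap is at most $3\Lambda$. Phase $l$ takes at most
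$$
n_l=C(d+p)\,\eta_l^{-2}\log(2K/\delta_l)
$$
plays.

*Regret.* If $\rho>1$, the bound $R_n\le3\Lambda n$ suffices. Otherwise, let $l_*\ge0$ be the largest index with $\eta_{l_*}\ge\rho$. Let $F$ be the first unsuccessful phase among $1,\dots,l_*$, and put $F=l_*+1$ if there is none. The active sets are nested, so
$$
R_n\le16\Lambda\Big(\sum_{l=1}^{l_*}n_l\eta_l+n\eta_F\Big).
$$
We have $\mathbb E\eta_F\le\rho+\sum_{l\le l_*}\delta_l\eta_l\le3\rho$. Writing $j=l_*-l$, we also have
$$
\sum_{l=1}^{l_*}n_l\eta_l\le\frac{C(d+p)}{\rho}\sum_{j\ge0}2^{-j}\big(\log(2K)+2j+2\big)\le C'n\rho .
$$
This proves the first bound of Theorem 1.

For compact $\mathcal X$, consider the norm on its span whose unit ball is $\operatorname{conv}(\mathcal X\cup-\mathcal X)$. By (A2), the linear function $\tau_x$ and the seminorm $\sigma_x$ are 1-Lipschitz in this norm. A maximal $1/n$-separated subset of $\mathcal X$ has at most $(3n)^d$ points, by comparing volumes. Restricting to it adds at most $2\Lambda$ to the regret, which gives the second bound.

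*Sample complexity.* With $\delta_l=\delta/(2l^2)$, all phases succeed with probability at least $1-\delta$. Only the optimal arm then remains after the first phase with $8\Lambda\eta_l<\Delta_{\min}$. That phase has $2^l\le16\Lambda/\Delta_{\min}$, and summing the $n_l$ proves Theorem 3.

If $w$ is self-dual, use $\hat\mu_x=\hat\tau_x$. If $\Sigma$ is known, use $\hat\mu_x=V(\hat\tau_x,\sigma_x)$. In both cases step 2 is unnecessary and $p$ disappears from $n_l$. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Reduction to testing one group

Fix $\varepsilon\in(0,1/2]$. A *query* $a\in\{\pm1\}^m$ to a hidden vector $u\in[-1,1]^m$ returns a fresh sample
$$
r\sim\mathcal N\big(0,\;1+\varepsilon\langle a,u\rangle/m\big). \tag{2}
$$
Consider strategies, possibly randomized and adaptive, that make at most $Q$ queries and then accept or reject. We call two priors $\pi_0,\pi_1$ on $u$ *$Q$-indistinguishable* if, for every such strategy, the two acceptance probabilities differ by at most $1/10$. To verify this, it suffices to bound by $1/10$ the total variation distance between the two laws of the answers, for deterministic strategies that make exactly $Q$ queries.

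A *grouped problem* has hidden vectors $u_1,\dots,u_G$ and arms $(g,a)$, with $a$ ranging over a fixed subset of $\{\pm1\}^m$. Playing $(g,a)$ makes the query $a$ to $u_g$ and yields the reward $s(b+r)$, with $s$ and $b$ from Lemma 1(c). For $\varepsilon\le\varepsilon_0$, that lemma gives
$$
\mu_{(g,a)}-\mu_{(g',a')}\ge\frac{\kappa\varepsilon}{m}\big(\langle a,u_g\rangle-\langle a',u_{g'}\rangle\big) \tag{3}
$$
whenever the right side is nonnegative. Let $\mathbb P_g$ be the law under which the hidden vectors are independent, $u_g\sim\pi_1$, and all the others have law $\pi_0$.

**Lemma 3.** Let $G\ge20$, and let $\pi_0,\pi_1$ be $Q$-indistinguishable for $Q=\lfloor10n/G\rfloor$. For every $n$-round algorithm, there is a group $g$ such that, with $\mathbb P_g$-probability at least $3/4$, group $g$ is played at most $n/2$ times and does not contain the recommended arm.

*Proof.* Let $E_g$ be the event that group $g$ is played at most $Q$ times and does not contain the recommendation. In any run, $E_g$ fails for at most $G/10+1\le0.15\,G$ groups. So when all hidden vectors are drawn independently from $\pi_0$, some $E_g$ has probability at least $0.85$.

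Fix this $g$ and build a strategy for a single hidden vector. It draws the vectors of the other groups from $\pi_0$ and simulates the algorithm, forwarding the plays in group $g$ as queries. It rejects if a $(Q+1)$st query is requested, and otherwise accepts exactly when $E_g$ occurs. Indistinguishability gives $\mathbb P_g(E_g)\ge0.75$. Finally, $Q\le n/2$. ∎

We also use the following consequence of [17, Thm. 4.4.5].

**Fact 1.** There is an absolute constant $C_0$ with this property. If a matrix has at most $d$ rows, at most $d$ columns, and independent mean-zero entries in $[-1,1]$, then its operator norm is at most $C_0\sqrt d$ with probability at least $0.99$.

### B.2. A code that adaptive queries cannot recognize

**Lemma 4.** For all sufficiently large $m$, there is a set $\mathcal C\subset\{\pm1\}^m$ of size $M=\lceil e^{m/20}\rceil$ such that:

(i) $\langle a,a'\rangle\le m/2$ for distinct $a,a'\in\mathcal C$;

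(ii) for all $\varepsilon\in(0,1/2]$ and all $Q$ with $Q\varepsilon^2\le10^{-4}m^2$, the uniform distributions on $\{\pm1\}^m$ and on $\mathcal C$ are $Q$-indistinguishable.

*Proof.* Put $\eta=1/200$ and $H=e^{m/50}$. For a function $f$ on the cube, let $\mathsf Af$ be its average over the cube and $\mathsf A_{\mathcal C}f$ its average over $\mathcal C$. For a function $\ell$, put $f_\ell=e^\ell/\mathsf Ae^\ell$. We write $\wedge$ for the minimum.

**Step 1: a class of functions with a small cover.** Let $\mathcal D$ consist of the functions $u\mapsto\pm u_i$ and the functions $u\mapsto\psi(\langle a,u\rangle)$. Here $a\in\{\pm1\}^m$, and $\psi$ is any $\{\pm1\}$-valued function on the $m+1$ possible inner products. Then $\mathcal D=-\mathcal D$ and $|\mathcal D|\le2^{2m+2}$. Call $\ell$ *simple* if $\ell\in m^2\operatorname{conv}\mathcal D$.

A simple $\ell$ is the expectation of a random element of $m^2\mathcal D$. Average $m^6$ independent copies of this element. By Hoeffding's inequality and a union bound over the cube, the average is uniformly within $\eta$ of $\ell$, except with probability at most $2^{m+1}e^{-\eta^2m^2/2}$. This is less than one for large $m$.

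So the family $\mathcal L$ of all averages of $m^6$ elements of $m^2\mathcal D$ approximates every simple function uniformly within $\eta$. Its size is at most $2^{(2m+2)m^6}$.

**Step 2: choosing the code.** Draw $M$ independent uniform points of the cube. Some pair has inner product above $m/2$ with probability at most $M^2e^{-m/8}=o(1)$. For a fixed $\ell'\in\mathcal L$, Hoeffding's inequality shows that
$$
\mathsf A_{\mathcal C}(f_{\ell'}\wedge H)\ge\mathsf A(f_{\ell'}\wedge H)-\eta \tag{4}
$$
fails with probability at most $\exp(-2\eta^2M/H^2)\le\exp(-2\eta^2e^{m/100})$. This is $o(1/|\mathcal L|)$. We can therefore fix $M$ distinct points that satisfy (i), and satisfy (4) for all $\ell'\in\mathcal L$.

Let $\ell$ be simple, and let $\ell'\in\mathcal L$ be uniformly within $\eta$ of it. Then $f_\ell$ and $f_{\ell'}$ agree up to a factor $e^{2\eta}$, and so do their truncations at $H$. Using (4) and $\mathsf Af_\ell=1$, we get
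$$
\mathsf A_{\mathcal C}f_\ell\ \ge\ e^{-4\eta}\mathsf A(f_\ell\wedge H)-\eta\ \ge\ 1-\mathsf A\big(f_\ell\mathbf 1\{f_\ell>H\}\big)-5\eta. \tag{5}
$$
The code does not depend on $\varepsilon$, on $Q$ or on any strategy.

**Step 3: the log-likelihood is usually simple.** Fix a deterministic strategy with queries $a_1,\dots,a_Q$ and answers $r=(r_1,\dots,r_Q)$. Each $a_t$ is a function of the earlier answers. For the rest of the proof, $\mathbb P$ and $\mathbb E$ refer to a hidden vector that is uniform on the cube.

Put $\xi_t(u)=\varepsilon\langle a_t,u\rangle/m$. Up to a term that does not depend on $u$, the log-likelihood of the answers is
$$
\ell_r(u)=\sum_{i=1}^m\beta_iu_i+\sum_{t=1}^Q\psi_t(\langle a_t,u\rangle),
$$
where
$$
\beta_i=\frac{\varepsilon}{2m}\sum_{t}a_{t,i}(r_t^2-1),\qquad
\psi_t=\frac{\xi_t-\log(1+\xi_t)}2-\frac{r_t^2\xi_t^2}{2(1+\xi_t)} .
$$
Since $|\xi_t|\le\varepsilon\le1/2$, we have $\sup|\psi_t|\le\varepsilon^2(1+r_t^2)$.

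Every $[-1,1]$-valued function on a finite set is a convex combination of $\{\pm1\}$-valued ones, and $0\in\operatorname{conv}\mathcal D$. So $\ell_r$ is simple whenever
$$
W:=\sum_i|\beta_i|+\sum_t\sup|\psi_t|\le m^2 .
$$
Given the hidden vector $u$, the variables $r_t^2-1-\xi_t(u)$ are martingale differences with conditional variance at most $9/2$. Hence $\mathbb E|\beta_i|\le\frac\varepsilon{2m}\big(Q\varepsilon+\sqrt{9Q/2}\big)$. Together with $\mathbb Er_t^2\le3/2$, this gives
$$
\mathbb EW\le3Q\varepsilon^2+2\varepsilon\sqrt Q\le m^2/100. \tag{6}
$$
By Markov's inequality, $\ell_r$ is simple with probability at least $0.99$.

**Step 4: the posterior is usually spread out.** For $v,v'\ge1/2$,
$$
\mathrm{KL}\big(\mathcal N(0,v)\,\|\,\mathcal N(0,v')\big)\le\frac{(v-v')^2}{2vv'}\le2(v-v')^2 .
$$
Let $P_u$ be the law of the answers given $u$, and let $u^{(i)}$ be $u$ with coordinate $i$ flipped. The flip changes the variance of every possible query by $2\varepsilon/m$. The chain rule therefore gives
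$$
\mathrm{KL}(P_u\,\|\,P_{u^{(i)}})\le8Q\varepsilon^2/m^2. \tag{7}
$$
By convexity of relative entropy, $I(u_i;r\mid u_{-i})\le4Q\varepsilon^2/m^2$. The coordinates of $u$ are independent, and conditioning reduces entropy, so
$$
I(u;r)=\sum_iI(u_i;r\mid u_{<i})\le\sum_iI(u_i;r\mid u_{-i})\le4\cdot10^{-4}m .
$$
Write $f_r=f_{\ell_r}$. This is the posterior density of $u$ relative to the uniform law, so $\mathbb E\log f_r(u)=I(u;r)$. The negative part of $\log f_r(u)$ has expectation at most $1/e$, because $t\log(1/t)\le1/e$. Markov's inequality, applied to the positive part, gives
$$
\mathbb P(f_r(u)>H)\le\frac{I(u;r)+1}{\log H}\le0.02+\frac{50}m. \tag{8}
$$

**Step 5: conclusion.** The likelihood ratio of the answers under the code prior to those under the cube prior is $\mathsf A_{\mathcal C}f_r$. Their total variation distance is therefore $\mathbb E(1-\mathsf A_{\mathcal C}f_r)_+$. Also,
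$$
\mathbb E\,\mathsf A\big(f_r\mathbf 1\{f_r>H\}\big)=\mathbb P(f_r(u)>H).
$$
By (5), Step 3 and (8), the distance is at most $0.01+5\eta+0.02+50/m$. This is below $1/10$ for large $m$. ∎

### B.3. Proof of Theorem 2

**Parameters.** Set
$$
m=\min\{\lfloor10\log K\rfloor,\lfloor d/40\rfloor\},\quad B=\Big\lfloor\frac d{40m}\Big\rfloor,\quad J=\min\{\lfloor d/2\rfloor,\lfloor20p/d\rfloor\},\quad G=JB .
$$
For large $d$, we have $d/80\le Bm\le d/40$ and $J\ge\max\{20,p/(3d)\}$. It follows that
$$
m\ge\max\Big\{39\log d,\frac{\log K}{40}\Big\},\qquad 20\le G\le\frac{d^2}{2},\qquad \frac p{240}\le Gm\le\frac p2. \tag{9}
$$
Let $\mathcal C$ be the code of Lemma 4. Then $M\le2e^{m/20}\le2\sqrt K$.

**Arms.** Use $J$ coordinates of $\mathbb R^d$ as *selectors*, with basis vectors $e_1,\dots,e_J$. Divide another $Bm$ coordinates into $B$ blocks of length $m$. For $a\in\mathcal C$, let $a^{[k]}$ be the vector with $a$ in block $k$ and zeros elsewhere. A group is a pair $g=(j,k)$, and its arms are the unit vectors
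$$
x_{g,a}=\frac1{\sqrt2}\Big(e_j+\frac{a^{[k]}}{\sqrt m}\Big),\qquad a\in\mathcal C .
$$
There are $GM\le d^2\sqrt K\le K$ arms. Let $\theta=\sqrt2\,sb\sum_{j\le J}e_j$, so that every arm has mean $sb$.

**Covariances.** Let $\mathcal S$ be spanned by $I$ and the symmetric matrices supported on entries that pair a selector with a block coordinate. Its dimension is $1+Gm\le p$.

Given hidden vectors, let $U$ be the $J\times Bm$ matrix whose row $j$ contains $u_{(j,k)}$ in block $k$. Define
$$
\Gamma=\frac\varepsilon{\sqrt m}\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad\Sigma=s^2(I+\Gamma),
$$
with $\Gamma$ padded by zeros on the unused coordinates. Then
$$
x_{g,a}^\top\Sigma x_{g,a}=s^2\big(1+\varepsilon\langle a,u_g\rangle/m\big).
$$
So whenever $\varepsilon\le1/2$ and $\|\Gamma\|\le1/2$, the matrix $\Sigma$ is a covariance, (A2) holds, and the bandit coincides with the grouped problem. The algorithm can be run on the grouped problem for every $U$, whether or not this norm bound holds.

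**The size of the perturbation.** Put
$$
c_1=\min\Big\{10^{-3},\ \varepsilon_0,\ \frac1{2(C_0+2)}\Big\},\qquad \varepsilon=c_1m\sqrt{G/n}.
$$
By (9) and $n\ge pd$, we have $\varepsilon\le c_1\sqrt{m/d}\le\varepsilon_0$. For $Q=\lfloor10n/G\rfloor$, we have $Q\varepsilon^2\le10^{-5}m^2$.

Lemma 4 now allows us to apply Lemma 3, with $\pi_0$ uniform on the cube and $\pi_1$ uniform on $\mathcal C$. Let $g$ be the group it provides, and let $E$ be its event, so that $\mathbb P_g(E)\ge3/4$.

**Selecting an instance.** Call $U$ *good* if $\|U\|\le(C_0+2)\sqrt d$ and $\langle a,u_{g'}\rangle\le m/2$ for all $a\in\mathcal C$ and all $g'\ne g$.

Under $\mathbb P_g$, replacing $u_g$ by a fresh uniform vector produces a matrix of independent signs. It changes $U$ by at most $2\sqrt m$ in operator norm. By Fact 1, the first condition therefore fails with probability at most $0.01$. By Hoeffding's inequality and (9), the second fails with probability at most
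$$
GMe^{-m/8}\le d^2e^{-3m/40}\le d^{-0.9}\le0.01 .
$$
Thus $\mathbb P_g(E\text{ and }U\text{ good})\ge0.73$. So there is a good $U$ for which $E$ has conditional probability at least $2/3$. Fix this $U$.

We have $\|\Gamma\|\le\varepsilon(C_0+2)\sqrt{d/m}\le1/2$, so the instance is valid. The arm $(g,u_g)$ has inner product $m$ with its hidden vector. Every other arm has inner product at most $m/2$ with its own, by goodness and Lemma 4(i). Hence $(g,u_g)$ is the unique optimal arm, and (3) and (9) give
$$
\Delta_{\min}\ge\frac{\kappa\varepsilon}2=\frac{\kappa c_1}{2}\sqrt{\frac{m\cdot Gm}{n}}\ge\frac{\kappa c_1}{200}\sqrt{\frac{p\log K}n}.
$$
This is (a), with $c=\kappa c_1/200$. The event $E$ implies (b). Finally, $\mathbb ER_n\ge\frac23\cdot\frac n2\,\Delta_{\min}$. ∎

### B.4. Proof of Proposition 1

Replace (2) by $r\sim\mathcal N(\varepsilon\langle a,u\rangle/m,1)$, and let the reward be $r$ itself. Lemma 3 is unaffected.

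Lemma 4 used (2) only to obtain the form of $\ell_r$ and the bounds (6) and (7). The log-likelihood now has the same form, with $\beta_i=(\varepsilon/m)\sum_ta_{t,i}r_t$ and $\psi_t=-\xi_t^2/2$. So $\mathbb EW\le\frac32Q\varepsilon^2+\varepsilon\sqrt Q$, which implies (6). Flipping one coordinate contributes divergence $2\varepsilon^2/m^2$ per query, which implies (7). Hence Lemma 4 still holds.

Take $m=d_1$, $G=d_2$ and $\varepsilon=10^{-3}m\sqrt{G/n}$. Let $\mathcal X=\mathcal C/\sqrt m$ and $\mathcal Z=\{e_1,\dots,e_G\}$, and let $\Theta$ have columns $\varepsilon u_g/\sqrt m$. This is the grouped problem, and $\|\Theta\|_F=\varepsilon\sqrt G\le10^{-3}$.

Apply Lemma 3 with the same priors as before. Except with probability $GMe^{-m/8}=o(1)$, every arm outside the selected group has gap at least $\varepsilon/2$. So for some $\Theta$, the expected regret is at least $\frac23\cdot\frac n2\cdot\frac\varepsilon2=\Omega(d_1\sqrt{d_2n})$. ∎

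### B.5. Proof of Theorem 4

In the network every $a\in\{\pm1\}^m$ is available, so the best value in a group is determined by $\|u_g\|_1$. We need priors that hide this norm.

We use the following result [16, Lemma 1]. For every even $D\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and
$$
\gamma:=\int|z|\,d\nu_1-\int|z|\,d\nu_0=2\inf_{\deg P\le D}\ \sup_{|z|\le1}\big||z|-P(z)\big| .
$$
By Bernstein's theorem, also recalled in [16], the right side is at least $c_0/D$ for an absolute constant $c_0>0$. Take the smallest even $D$ with $2^D\ge10m^2$. Then $\gamma=\Omega(1/\log m)$.

**Lemma 5.** If $m\ge4$, $\varepsilon\le1/2$ and $Q\varepsilon^2\le m^2(\log m)/16$, then $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$ are $Q$-indistinguishable under (2).

*Proof.* Fix a deterministic strategy, and change the prior from $\nu_0$ to $\nu_1$ one coordinate at a time. By the triangle inequality and convexity, it suffices to show the following. With all other coordinates fixed, changing the prior of coordinate $i$ changes the law of the answers by at most $m2^{-D}$ in total variation.

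When $u_i=z$, the answers have density
$$
p_z(r)=\prod_{t=1}^Q\frac{e^{-r_t^2/(2v_t(z))}}{\sqrt{2\pi v_t(z)}},\qquad
v_t(z)=1+\frac\varepsilon m\Big(a_{t,i}z+\sum_{k\ne i}a_{t,k}u_k\Big).
$$
For complex $z$ with $|z|\le2$, we have $\operatorname{Re}v_t\ge1/4$ and $|\operatorname{Im}v_t|\le2\varepsilon/m$. So $p_z(r)$ is analytic in a neighbourhood of this disc.

For any such complex $v$, a Gaussian integral gives
$$
\int_{\mathbb R}\left|\frac{e^{-y^2/(2v)}}{\sqrt{2\pi v}}\right|dy=\Big(1+\frac{(\operatorname{Im}v)^2}{(\operatorname{Re}v)^2}\Big)^{1/4}\le e^{16\varepsilon^2/m^2}.
$$
Since $v_t$ depends only on the earlier answers, we may integrate $r_Q,\dots,r_1$ in that order. This gives $\int|p_z(r)|\,dr\le e^{16Q\varepsilon^2/m^2}\le m$.

Write $p_z(r)=\sum_k\omega_k(r)z^k$. Cauchy's formula on the circle $|z|=2$ gives $\int|\omega_k(r)|\,dr\le m2^{-k}$. The terms with $k\le D$ have the same integral under $\nu_0$ and $\nu_1$, and all other moments differ by at most $2$. The total variation distance is therefore at most $\sum_{k>D}m2^{-k}=m2^{-D}$. ∎

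We now build the instance. Label the ramps $j=1,\dots,m$, and label the links of stage $i$ by $(i,+)$ and $(i,-)$. A route is a pair $(j,a)$ with $a\in\{\pm1\}^m$, and it has $m+1$ links.

Give every link the mean $sb/(m+1)$. Let $U$ be the $m\times m$ matrix with rows $u_1,\dots,u_m$, and set
$$
\Sigma=\frac{s^2}{m+1}(I+\Gamma),\qquad
\Gamma_{j,(i,\pm)}=\Gamma_{(i,\pm),j}=\pm\frac{\varepsilon(m+1)}{2m}\,U_{ji},
$$
with all other entries of $\Gamma$ equal to zero. Route $(j,a)$ then has mean $sb$ and variance $s^2(1+\varepsilon\langle a,u_j\rangle/m)$. This is the grouped problem with $G=m$, and $\|\Gamma\|\le\sqrt2\,\varepsilon\|U\|$.

Put
$$
c_2=\min\Big\{\frac1{13},\ \varepsilon_0,\ \frac1{3C_0}\Big\},\qquad \varepsilon=c_2\sqrt{\frac{m^3\log m}{n}} .
$$
Since $n\ge d^4\log d$, we have $\varepsilon\le c_2/\sqrt d$. For $Q=\lfloor10n/m\rfloor$, we have $Q\varepsilon^2\le m^2(\log m)/16$. So Lemma 3 applies to the priors of Lemma 5, and provides a group $g$ and an event $E$.

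Call $U$ good if $\|U\|\le C_0\sqrt d$ and $\|u_g\|_1\ge\|u_j\|_1+\gamma m/2$ for all $j\ne g$. The second condition holds if no row's $\ell_1$ norm deviates from its mean by more than $\gamma m/4$. By Fact 1 and Hoeffding's inequality, $U$ is good with $\mathbb P_g$-probability at least
$$
0.99-2me^{-m\gamma^2/8}\ge0.98
$$
for large $m$. As in Appendix B.3, fix a good $U$ for which $E$ has conditional probability at least $2/3$.

For this $U$, we have $\|\Gamma\|\le\sqrt2\,c_2C_0\le1/2$, so $\Sigma$ is a covariance and (A2) holds. Since $\max_a\langle a,u\rangle=\|u\|_1$, inequality (3) shows that every route avoiding ramp $g$ has gap at least $\kappa\varepsilon\gamma/2$. On $E$, such routes are played at least $n/2$ times. Therefore
$$
\mathbb ER_n\ge\frac23\cdot\frac n2\cdot\frac{\kappa\varepsilon\gamma}2\ge c'\,d^{3/2}\sqrt{\frac n{\log d}} .\qquad\blacksquare
$$
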